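# How fast is SODA with a Schatten-$p$ norm in low dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case for small Schatten-$p$ norms in long training runs rests on a comparison of upper bounds for SODA. The lower bounds behind these rates require the rank $d$ to be at least the number of iterations $n$, which is the opposite regime. We determine the worst-case error of SODA in both regimes. On convex objectives that are smooth in the spectral norm, the best tuning has error $\Theta(LR^2\min\{1,d^{2/p}/n^{1+2/p}\})$ for every $p\in[2,\infty]$ and every $d\ge8$. The lower bound covers every stepsize scale, a broad class of $1/k$ momentum and weight decay schedules, and iterate averaging. The loss of acceleration for $p>2$ therefore occurs already on $8\times8$ matrices, and the best geometry changes at $n\asymp d$.

## 1 Introduction

SODA [Pethick et al., 2026] combines Nesterov momentum, weight decay and a dual map. With the Schatten-$p$ dual map it ranges from a Euclidean accelerated method at $p=2$ to Muon at $p=\infty$. For a convex objective with spectral-norm smoothness $L$ and radius $R$, Pethick [2026] bounds its error after $n$ exact gradients by

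$$O_p\!\left(\frac{LR^2}{n}\Big(\frac dn\Big)^{2/p}\right).\tag{1}$$

That work concludes that large $p$ is preferable when $n\lesssim d$, and small $p$ when $n\gtrsim d$.

This conclusion needs (1) to describe what the algorithm actually does. The evidence is the oracle lower bound of Guzmán and Nemirovski [2015], which uses a new coordinate at every step and requires $n\le d$. No stronger oracle bound can close the gap, because for $p>2$ and $n\gg d$ the Euclidean method beats (1).

There is also a reason to suspect that (1) is loose. The dual map is smooth away from rank-deficient matrices, so in a fixed dimension one might expect every finite $p$ to reach the Euclidean rate eventually. We therefore ask:

<p align="center"><em>Does a large $p$ really slow SODA down when the dimension is small?</em></p>

We show that it does, by the full amount in (1).

**Contributions.**

(i) We prove a lower bound matching (1), up to the trivial cap $LR^2$, for all $p\in[2,\infty]$ and $d\ge8$, with no logarithmic loss. To our knowledge it is the first matching lower bound for this method with $p>2$ and $n\gg d$.

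(ii) We construct a smooth convex function on $8\times8$ matrices on which discretization errors accumulate for $\Omega(n)$ consecutive steps.

(iii) We deduce the worst-case error at each stepsize, a bound for the best iterate, and a ceiling on the batch size that decreases with $p$.

## 2 Method

We work on $\mathbb R^{d\times d}$ and start from $m^0=x^0=y^0=z^0=0$. With $g^k=\nabla f(y^k)$, the algorithm is

$$\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
z^{k+1}&=-\rho_k\,\psi(\bar m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},\\
y^{k+1}&=(1-\bar\lambda_k)x^{k+1}+\bar\lambda_kz^{k+1}.
\end{aligned}\tag{SODA}$$

An *output* is a convex combination $\hat x=\sum_{k=0}^nw_kx^k$ with $w_0\le\dots\le w_n$. Examples are the last iterate and uniform, tail and exponentially weighted averages.

### 2.1 Norm choices

Let $q=p/(p-1)$. For a reduced singular value decomposition, set $\psi(U\Sigma V^\top)=U\Sigma^{q-1}V^\top$.

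For finite $p$ we have $\rho_k=\gamma_k^{q-1}$, where $\gamma_k$ is the stepsize of Pethick [2026]. For $p=\infty$ we have $q=1$, and we take $\rho_k\equiv R$, which gives Muon on the spectral ball of radius $R$.

The accelerated parameterization of that paper is

$$\alpha_k=\tfrac2{k+2},\qquad\bar\alpha_k=\lambda_k=\tfrac2{k+3},\qquad\bar\lambda_k\le\tfrac{\lambda_k}6,\qquad\gamma_k=\eta\tfrac{(k+2)(k+3)}2.\tag{2}$$

## 3 Analysis

**Definition 1 (Problem class).** The class $\mathcal F_d(L,R)$ consists of the convex functions $f:\mathbb R^{d\times d}\to\mathbb R$ that satisfy
$$\|\nabla f(x)-\nabla f(y)\|_{S_1}\le L\|x-y\|_{S_\infty}$$
and have a global minimizer $x^\star$ with $\|x^\star\|_{S_\infty}\le R$. We write $f^\star=f(x^\star)$.

Fix $\Lambda\ge4$. A positive sequence is *tame* if it extends to a $C^3$ function $h>0$ on $[0,\infty)$ with $|(\log h)^{(j)}(k)|\le\Lambda(k+1)^{-j}$ for $j=1,2,3$.

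**Assumption 1 (Regular schedule).**

(a) The sequences $\alpha_k,\lambda_k,\rho_k$ are tame, $\bar\alpha_k$ is tame or identically zero, $\rho_k$ is nondecreasing, and $\alpha_0=1$.

(b) The four averaging weights lie in $[0,1]$ and satisfy
$$\alpha_k,\lambda_k\ge\tfrac1{\Lambda(k+1)},\qquad\alpha_k,\bar\alpha_k\le\tfrac\Lambda{k+1},\qquad\lambda_k,\bar\lambda_k\le\tfrac\Lambda{k+1+\Lambda}.$$

(c) For $k\ge1$, we have $\bar\lambda_{k-1}\le(1-\lambda_k)\bar\lambda_k+(1-1/\Lambda)\lambda_k$.

*Remark.* For finite $p$ the scale of $\rho_k$ is unrestricted. The schedule may depend on $n,d,L,R$. Both parameterizations of Pethick [2026] are regular with $\Lambda=4$. A suitable $\Lambda$ also admits polynomial averaging of any fixed degree, nondecreasing power-law stepsizes, heavy-ball momentum ($\bar\alpha_k=0$), and the extrapolation $\bar\lambda_k=\lambda_{k+1}$ of Tseng [2008].

Let $\mathcal E_p(d,n)$ be the infimum, over regular schedules and output weights, of $\sup_{f\in\mathcal F_d(L,R)}[f(\hat x)-f^\star]$.

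**Theorem 3.1 (Worst-case rate).** *Let $p\in[2,\infty]$. There is $n_0=n_0(p,\Lambda)$ such that, for all $d\ge8$ and $n\ge n_0$,*

$$\boxed{\ \mathcal E_p(d,n)\asymp_{p,\Lambda}LR^2\min\Big\{1,\frac{d^{2/p}}{n^{1+2/p}}\Big\}.\ }$$

The lower bound is the new part. At $d=8$ the Schatten-$p$ smoothness and radius satisfy $L_p\le L$ and $R_p\le8^{1/p}R$. The dimension-free guarantee $L_pR_p^2/n^{1+2/p}$ of Pethick [2026, Cor. 3.2] is therefore attained in a fixed dimension, where cutting-plane methods converge exponentially fast.

A small stepsize is easy to defeat, because the method cannot travel far enough. The work lies in showing that larger stepsizes fail too.

**Proposition 3.2 (Error accumulation on $8\times8$ matrices).** *Let $p\in[2,\infty]$ and $a\ge1$. There are $c>0$ and $n_0$, depending only on $p,\Lambda,a$, with the following property. Take a regular schedule, $n\ge n_0$ and $M>0$, and set $Z=\rho_nM^{q-1}$. Suppose that*
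$$Z\le n^aR\qquad\text{and}\qquad Mn^{1+2/p}\le cLZ.$$
*Then some $f\in\mathcal F_8(L,R)$ has error at least $cMZ$ at every output and at every $x^k$ with $(1-c)n\le k\le n$.*

**The hard function.** We prescribe a trajectory on five diagonal blocks and prove that a single convex function generates it.

- A scalar *timer* moves monotonically. It switches on the other blocks for the last $T\asymp n$ steps.
- Two planar *rotors* spiral outward, turning by about $t^{-1/2}$ at the $t$-th of these steps. Let $E(t)$ be their energy. Their gradients violate convexity by only $O(E(t)/t)$, and only between times that are $O(1)$ apart.
- A planar *clock* cycles through $P$ directions. It satisfies the convexity inequalities with a margin of order $E(t)/t$ between nearby times that differ modulo $P$. This repairs the violations.
- A scalar *drift* uses part of the remaining margin to move steadily away from the minimizer, so averaging cannot remove the error.

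The clock determines the smoothness constant. Its momentum is smaller than that of the rotors by a factor of order $n^{1/q}$, and this produces the exponent $1+2/p$.

The proposition also determines the error of a mistuned method.

**Corollary 3.3 (Every stepsize).** *Let $2<p<\infty$, $d\ge8$ and $n\ge n_0(p)$, and use (2). Whenever the right-hand side is at most $LR^2$,*
$$\sup_{f\in\mathcal F_d(L,R)}[f(x^n)-f^\star]\asymp_p\frac{dR^p}{\eta n^2}+\frac{L^{p/(p-2)}\eta^{2/(p-2)}}{n}.$$

A constant $\eta$ gives the rate $1/n^2$ at $p=2$ if it is small enough. For every $p>2$ it gives only $1/n$.

Selecting the best iterate does not help either, provided the first step has a reasonable length. The tuned version of (2) meets this condition when $d\le n$.

**Corollary 3.4 (Best iterate).** *Take a regular schedule with $\rho_0(LR)^{q-1}\le\Lambda R$. If $n\ge n_0$ and $d\ge C\log n$, then some $f\in\mathcal F_d(L,R)$ satisfies*
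$$\min_{k\le n}f(x^k)-f^\star\ge cLR^2\min\{1,d^{2/p}n^{-1-2/p}\}.$$
*Here $c,C,n_0$ depend only on $p$ and $\Lambda$.*

### 3.1 Batch size

Exact gradients satisfy every moment condition on the noise. Theorem 3.1 therefore gives a lower bound for a budget of $N$ samples in batches of size $B$, with $n=N/B$.

Fix $d$, $L$, $R$ and the variance. The accelerated rule $B\asymp N^{2(p+1)/(3p+2)}$ of Pethick [2026] guarantees error $O(N^{-(p+2)/(3p+2)})$. Our bound shows that no regular schedule does better at that batch size. Reaching the statistical rate $N^{-1/2}$ requires
$$B\lesssim N^{(p+4)/(2p+4)}.$$
This ceiling falls from $N^{3/4}$ at $p=2$ to $N^{1/2}$ at $p=\infty$.

## 4 Regimes

### 4.1 Choosing $p$ under $\infty$-smoothness

Theorem 3.1 turns the deterministic comparison of Pethick [2026] into a separation between algorithms, in both directions.

| Regime | Best geometry | Its worst-case error | Factor lost by using $p$ |
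|---|---|---|---|
| $\sqrt d\le n\le d$ | $p=\infty$ | $\Theta(LR^2/n)$ | $\Theta((d/n)^{2/p})$ |
| $n\ge d$ | $p=2$ | $\Theta(LR^2d/n^2)$ | $\Theta((n/d)^{1-2/p})$ |

**Limitations.** The hard function depends on the schedule and the horizon, and our constants depend on $p$. We use the exact dual map. Assumption 1 excludes constant momentum, restarts, adaptive stepsizes and unbounded ratios $\bar\alpha_k/\alpha_k$. We do not treat the coordinatewise $\ell_p$ map, and we do not decide whether the noise term of Pethick [2026] is tight for small batches.

### 4.2 Implications for scaling laws

Consider $D$ square layers of width $w\ge8$, trained with a common schedule and measured in the largest of their spectral norms. This is the block-diagonal case of our setting. The proof of Theorem 3.1 applies unchanged with $d=Dw$.

The crossover thus compares the number of iterations with the total rank over all layers. For a budget $N\asymp Dw^2$ proportional to the model size, the condition $n\gtrsim d$ becomes $B\lesssim w$. If $D\asymp w$, any rule with $B\gtrsim N^{1/2}$ puts the deterministic error in the regime that favors large $p$.

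## 5 Related work

The lower bounds of Guzmán and Nemirovski [2015], extended to randomized and parallel methods by Diakonikolas and Guzmán [2020], apply to general algorithms in high dimension. Ours applies to one family of algorithms in every dimension $d\ge8$. In online learning, Johnson et al. [2025] show that a fixed separable regularizer cannot be optimal in both dimension regimes. Their adversary chooses a new loss in each round, whereas our gradients must come from one smooth convex function.

Parshakova et al. [2026] show that Muon with fixed momentum can fail on nonsmooth convex functions. Gonon et al. [2026] show that constant stepsizes can prevent convergence on quadratics. Our setting has vanishing $\alpha_k$ and a convergent method, and the question is its rate.

Our construction uses several earlier ideas. Prescribing a trajectory and then interpolating it comes from performance estimation [Drori and Teboulle, 2014; Taylor et al., 2017], where Huber functions are the standard example against small steps. The clock adapts the roots-of-unity cycles that Goujaud et al. [2025] use against the heavy-ball method with constant parameters. Devolder et al. [2014] show that accelerated methods accumulate the errors of an inexact oracle. Our rotors behave as if they had such an oracle, and the clock lets exact gradients simulate it.

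## 6 Conclusion

No regular retuning improves the deterministic Schatten-$p$ rate of SODA, even on $8\times8$ matrices, and the change of best geometry at $n\asymp d$ is a property of the algorithm. A faster method with large $p$ must change the update or use a schedule outside Assumption 1. Schedules with $\bar\alpha_k\gg\alpha_k$ are a natural next case, since the margin of our clock degrades as this ratio grows.

## Appendix A: Proofs

### A.1 Preliminaries

Rescaling $x$ and $f$ replaces $\rho_k$ by $\rho_k(LR)^{q-1}/R$ and preserves Assumption 1. We therefore take $L=R=1$. Constants never depend on $n$, $d$, $M$ or the particular regular schedule. The horizon $n$ is taken sufficiently large after all constants are fixed.

**Interpolation.** For finitely many triples $(y_k,g_k,f_k)$ in a Euclidean space, put
$$Q_{kj}=f_k-f_j-\langle g_j,y_k-y_j\rangle.$$
By Taylor et al. [2017, Cor. 1], there is a convex $\beta$-smooth function $F$ with $F(y_k)=f_k$ and $\nabla F(y_k)=g_k$ if and only if
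$$Q_{kj}\ge\tfrac1{2\beta}|g_k-g_j|^2\quad\text{for all }k,j.\tag{3}$$
Both sides add over orthogonal blocks. Our index set is $\{0,\dots,n,\star\}$, with $g_\star=0$. We write $Q^\nu$ for the contribution of block $\nu$.

**Embedding.** Identify $\mathbb C$ with $\mathbb R^2$. For $v\in\mathbb R\times\mathbb C^3\times\mathbb R$, let $\iota v$ be the $8\times8$ block-diagonal matrix with blocks
$$v_0,\qquad\begin{pmatrix}\operatorname{Re}v_\nu&0\\ \operatorname{Im}v_\nu&0\end{pmatrix}\ \ (\nu=1,2,3),\qquad v_4.$$
On such matrices $\psi$ acts blockwise by $v_\nu\mapsto v_\nu|v_\nu|^{q-2}$, with $0\mapsto0$. Moreover,
$$\|\iota v\|_{S_1}\le\sqrt5\,|v|,\qquad|\iota^*x|\le\sqrt5\,\|x\|_{S_\infty}.$$
So if $F$ is convex and $\frac15$-smooth in the Euclidean norm, then $f=F\circ\iota^*$ is $1$-smooth in the spectral norm. SODA on $f$ stays in the range of $\iota$. Padding with zeros handles $d>8$.

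### A.2 Technical lemmas

**Lemma A.1 (Constant feedback).** *There is $C_*=C_*(\Lambda)$ with the following property. Feed scalar SODA with $g^k=-H<0$, and let $r=\rho_nH^{q-1}$ with $n\ge2$. Then $0\le x^k\le y^k$, and consecutive terms of $0=y^0<\dots<y^n<r$ differ by at least $rn^{-C_*}$.*

*Proof.* Since $\alpha_0=1$, we have $z^{k+1}=r_k:=\rho_kH^{q-1}$. This sequence is nondecreasing, so $0\le x^k\le y^k\le r_k$. Tameness gives $r_k\ge r(n+1)^{-\Lambda}$. Also
$$r_k-x^k\ge r_k\prod_{\tau<k}(1-\lambda_\tau)\ge r_k\prod_{\tau=1}^k\frac{\tau}{\tau+\Lambda}\ge r_k(k+1)^{-\Lambda}.$$
With $\bar\lambda_{-1}=0$, Assumption 1(c) yields
$$y^{k+1}-y^k\ge\big[\lambda_k+(1-\lambda_k)\bar\lambda_k-\bar\lambda_{k-1}\big](r_k-x^k)\ge\tfrac{\lambda_k}\Lambda(r_k-x^k).$$
Finally, $r-y^n\ge(1-\bar\lambda_{n-1})(1-\lambda_{n-1})(r_{n-1}-x^{n-1})$. Assumption 1(b) now gives the claim. ∎

Set $\varepsilon=n^{-C_*-2}$.

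**Lemma A.2 (Timer).** *Let $n_1<n$ and $r=\rho_nH^{q-1}$, and suppose that $H\le r\le1$ and $H\le\varepsilon$. There is a convex $\frac1{20}$-smooth function $\varphi:\mathbb R\to\mathbb R$, minimized at $y_\star=1$, whose data at the SODA queries and at $y_\star$ satisfy $Q^0_{kj}\ge Hr\varepsilon^2$ whenever $k\ne j$ are not both in $\{0,\dots,n_1\}$.*

*Proof.* Use the feedback $g^k=-H(1-\varepsilon(k-n_1)_+)$. Each $\bar m^{k+1}$ lies between $-H$ and $-H(1-n\varepsilon)$, so each query moves by at most $rn\varepsilon$ relative to Lemma A.1. Consecutive queries therefore still increase by at least $rn^{-C_*}/2$, and $1-y^n\ge n^{-C_*}/2$.

Let $\varphi'$ interpolate the points $(y^k,g^k)$ and $(1,0)$ linearly, and be constant outside $[0,1]$. Its slopes lie in $[0,2/n^2]$.

For the stated pairs, the segment between the two points contains an interval of length at least $rn^{-C_*}/2$ on which $\varphi'$ increases linearly by at least $\varepsilon H$. The Bregman divergence is at least half the product of these two numbers. ∎

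**Local time.** Fix $b\ge2$ and $0<\kappa\le1/(16\Lambda)$. Let $T=\lfloor\kappa n\rfloor$ and $n_1=n-T$.

Blocks 1–4 receive zero feedback through time $n_1$. In these blocks, the indices $k\le n_1$ and $\star$ all carry the data $(0,0,0)$ and are assigned local time $0$. For $k=n_1+t$ we write $x_t,y_t,g_t$ for $x^k,y^k,g^k$, and $m_t,\bar m_t$ for $m^{k+1},\bar m^{k+1}$. We write $\alpha(t),\bar\alpha(t),\lambda(t),\rho(t)$ for the smooth extensions evaluated at $n_1+t$. On $[0,T]$,
$$\alpha\asymp\lambda\asymp1/n,\qquad\rho\asymp\rho_n,\qquad|t(\log\alpha)'|\le\tfrac14,\qquad|t(\log(\lambda\rho))'|\le\tfrac14.\tag{4}$$

Define the momentum size, step length, energy and gradient scale by
$$\mu(t)=M(t/T)^b,\qquad\sigma=\lambda\rho\mu^{q-1},\qquad E=\frac{\sigma\mu}\alpha,\qquad\Gamma(t)=\frac{\mu(t)}{\alpha(t)\,t^{1/q}}.$$

Fix an odd $P\ge3$ and $A>0$. The planar blocks have the following amplitudes and frequencies.

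| Block | $\mu_\nu(t)$ | $\omega_\nu(t)$ |
|---|---|---|
| 1 (rotor) | $\mu(t)$ | $t^{-1/2}$ |
| 2 (rotor) | $\mu(t)$ | $\sqrt2\,t^{-1/2}$ |
| 3 (clock) | $(A/t)^{1/q}\mu(t)$ | $\pi-\pi/P$ |

Put $\sigma_\nu=\lambda\rho\mu_\nu^{q-1}$ and $\phi^\nu_t=\sum_{\tau=1}^t\omega_\nu(\tau)$. We omit $\nu$ when the block is clear. In each planar block we choose the feedback that makes $m_t=\mu_\nu(t)e^{i\phi_t}$, where $\mu_\nu(0)=0$. For $t\ge1$, (SODA) then reads
$$\begin{aligned}
g_t&=\tfrac{\mu_\nu(t)}{\alpha(t)}D(t)e^{i\phi_t},&\qquad D(t)&=1-(1-\alpha(t))\tfrac{\mu_\nu(t-1)}{\mu_\nu(t)}e^{-i\omega(t)},\\
\bar m_t&=\mu_\nu(t)J(t)e^{i\phi_t},&J&=1-\bar\alpha+KD,\\
x_{t+1}&=(1-\lambda(t))x_t+V(t)e^{i\phi_t},&V&=-\sigma_\nu J|J|^{q-2},\\
y_{t+1}&=(1-\bar\lambda_{n_1+t})x_{t+1}+K'V(t)e^{i\phi_t}.
\end{aligned}\tag{5}$$
Here $K=\bar\alpha/\alpha$ and $K'=\bar\lambda_{n_1+t}/\lambda(t)$, and both lie in $[0,\Lambda^2]$ at integer times. Also $x_1=y_1=0$.

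In the rest of A.2, constants depend only on $\Lambda$ and $b$ unless stated otherwise. By (4), $\sigma_\nu(\tau)\le C\sigma_\nu(t)$ for $1\le\tau\le t\le T$.

**Lemma A.3 (Summing the steps).** *In each planar block, for $2\le t\le T$,*
$$x_t=\frac{V(t)e^{i\phi_t}}{e^{i\omega(t+1)}-1}+o_t+O\Big(\frac{\sigma_\nu(t)}{t\,\omega(t)^2}\Big).$$
*The offsets satisfy $|o_t|\le C\sigma_\nu(t)$, and $|o_t-o_{t_0}|\le C(\kappa+t_0^{-1/2})\sigma_\nu(t)$ for $2\le t_0\le t$.*

*Proof.* We sum by parts three times. Write $U\prec_jh$ if $|U^{(l)}(t)|\le Ch(t)t^{-l}$ for $0\le l\le j$ and $t\ge2$.

Tameness gives $\sigma_\nu\prec_3\sigma_\nu$, $\lambda\prec_31/t$ and $J\prec_31$. Since $\operatorname{Re}D\ge0$, we have $\operatorname{Re}J\ge1/2$. Hence $V\prec_3\sigma_\nu$. Also $(e^{i\omega(t+1)}-1)^{-1}\prec_31/\omega$.

Starting from $V_0=V$, define for $j=0,1,2$
$$W_j(t)=\frac{V_j(t)}{e^{i\omega(t+1)}-1},\qquad V_{j+1}(t)=-\big(W_j(t+1)-W_j(t)\big)e^{i\omega(t+1)}-\lambda(t)W_j(t).$$
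By induction, $V_j\prec_{3-j}\sigma_\nu/(t\omega)^j$. The definitions give
$$W_j(t+1)e^{i\phi_{t+1}}-(1-\lambda(t))W_j(t)e^{i\phi_t}=\big(V_j(t)-V_{j+1}(t)\big)e^{i\phi_t}.$$
Thus $o_t:=x_t-(W_0+W_1+W_2)(t)e^{i\phi_t}$ obeys
$$o_{t+1}=(1-\lambda(t))o_t+V_3(t)e^{i\phi_t}.$$

Since $t\omega\ge\sqrt t$, we have $|V_3|\le C\sigma_\nu t^{-3/2}$ and $|W_1|+|W_2|\le C\sigma_\nu/(t\omega^2)$. Now sum the recursion, using $|o_2|\le C\sigma_\nu(2)$ and $\sum_{t\le T}\lambda(t)\le C\kappa$. ∎

For distinct local times $t,j\in\{0,\dots,T\}$, define
$$u=\max\{t,j\},\qquad\Delta=\frac{|t-j|}u+\sum_{\nu=1,2}\big|e^{i\phi^\nu_t}-e^{i\phi^\nu_j}\big|,\qquad\xi=\sqrt u\,\Delta.$$

**Lemma A.4 (Rotors).** *There are function values in blocks 1 and 2 such that*
$$Q^1_{tj}+Q^2_{tj}\ge\frac{E(u)}u(c_1\xi^2-C_1).$$
*In each of these blocks, $|g_t-g_j|\le C\Gamma(u)(\xi+1)$. Moreover, $\xi\ge P/2$ whenever $|t-j|\ge P$ and $u$ exceeds a constant depending only on $P$.*

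*Proof.* In either block, put $G=\mu\omega/\alpha$ and $Y=\sigma/\omega$, with $G(0)=Y(0)=0$. Then $GY=E$. By (4), both $tG'/G$ and $tY'/Y$ lie in $[\frac14,b+1]$. Consider the ideal spiral
$$\hat g_t=iG(t)e^{i\phi_t},\qquad\hat y_t=iY(t)e^{i\phi_t}.$$

We have $D=i\omega+O(1/t)$ and $J=1+O(t^{-1/2})$. Equation (5) and Lemma A.3 then give, for $t\ge2$,
$$|g_t-\hat g_t|\le\frac{C\mu(t)}{t\,\alpha(t)},\qquad|y_t-\hat y_t|\le C\sigma(t).$$
These bounds hold directly at $t=1$, and both errors vanish at $t=0$. Therefore, for all $0\le t\le u$,
$$|g_t-\hat g_t|\le CG(u)/\sqrt u,\qquad|y_t-\hat y_t|\le CY(u)/\sqrt u.\tag{6}$$
Also $|\hat g_t-\hat g_j|\le CG(u)\Delta$ and $|\hat y_t-\hat y_j|\le CY(u)\Delta$. Since $G(u)/\sqrt u\le\sqrt2\,\Gamma(u)$, the gradient bound follows.

Set $f_t=\int_0^tGY'+\langle g_t,y_t-\hat y_t\rangle$. Expanding the definition of $Q$ gives
$$\begin{aligned}
Q_{tj}={}&G(j)Y(t)\big(1-\cos(\phi_t-\phi_j)\big)+\int_j^t\big(G(\tau)-G(j)\big)Y'(\tau)\,d\tau\\
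&+\langle\hat g_j-g_j,\hat y_t-\hat y_j\rangle+\langle g_t-g_j,y_t-\hat y_t\rangle.
\end{aligned}$$

Both terms on the first line are nonnegative. On $[u/2,u]$ we have $G'\asymp G(u)/u$ and $Y'\asymp Y(u)/u$. If $\min\{t,j\}\ge u/2$, the first line summed over the two blocks is therefore at least $cE(u)\Delta^2$. Otherwise $\Delta\asymp1$, and the part of the integral over $[u/2,u]$ already gives this bound.

By (6), the second line is at least $-CE(u)(\xi+1)/u$. Young's inequality gives the claimed bound on $Q^1+Q^2$.

For the last assertion, let $\Theta=|\phi^1_t-\phi^1_j|$. Then $|t-j|/\sqrt u\le\Theta\le2|t-j|/\sqrt u$, so
$$\xi\ge\Theta/2+\sqrt u\,\big(|e^{i\Theta}-1|+|e^{i\sqrt2\Theta}-1|\big).$$
If $\Theta\le1$, the right side is at least $\sqrt u\,\Theta/2\ge P/2$. If $\Theta\ge P$, its first term suffices. On $[1,P]$ the bracket has a positive minimum because $\sqrt2$ is irrational, so large $u$ suffices. ∎

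**Lemma A.5 (Clock).** *There are positive constants $t_0,\kappa_0,c_2,C_2$, depending only on $\Lambda,b,P$, such that the following holds for $\kappa\le\kappa_0$. Give block 3 the values $f_t=\langle g_t,y_t-o_{t_0}\rangle$. Then, for $u\ge2t_0$,*
$$Q^3_{tj}\ge\frac{AE(u)}u\Big(c_2\mathbf 1_{\{t\not\equiv j\bmod P\}}-\frac{C_2\xi}{\sqrt u}\Big),\qquad|g_t-g_j|\le CA^{1/q}\Gamma(u).$$

*Proof.* The chosen values give $Q^3_{tj}=\langle g_t-g_j,y_t-o_{t_0}\rangle$. Note that $\mu_3/\alpha=A^{1/q}\Gamma$ and $\sigma_3\mu_3/\alpha=AE/t$. For $t\le u$, equation (5) and Lemma A.3 give
$$|g_t|\le CA^{1/q}\Gamma(u),\qquad|y_t-o_{t_0}|\le C\sigma_3(u).\tag{7}$$
This proves the gradient bound.

Let $\zeta=e^{i\pi/P}$, so that $e^{-i\omega}=-\zeta$, and write $I_K=1+K+K\zeta$. Then
$$D=1+\zeta+O(1/t),\qquad J=I_K+O(1/t),\qquad V(t-1)=V(t)+O(\sigma_3/t).$$
For $t\ge t_0\ge3$, Lemma A.3 and (5) yield
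$$y_t-o_{t_0}=\sigma_3(t)e^{i\phi_t}\Big[\frac{1+\zeta}{|1+\zeta|^2}\,I_K|I_K|^{q-2}I_{K'}+O(\kappa+t_0^{-1/2})\Big].$$

The number $I_K$ puts more weight on $1$ than on $\zeta$, so its argument lies in $[0,\pi/(2P))$. The ratios $K,K'$ range over a compact set. For small $\kappa_0$ and large $t_0$, there is therefore a constant $\vartheta<\pi/P$ that bounds the angle between $g_t$ and $y_t-o_{t_0}$ for all $t\ge t_0$. The product of their lengths is of order $AE(t)/t$.

Suppose that $\min\{t,j\}\ge u/2$. Then
$$g_j=g_te^{i\omega(j-t)}+O\big(|g_t|\,|t-j|/u\big).$$
Since $P$ is odd, $e^{i\omega}$ is a primitive $P$-th root of unity. Hence
$$\big\langle g_t-g_te^{i\omega(j-t)},\,y_t-o_{t_0}\big\rangle\ge|g_t|\,|y_t-o_{t_0}|\,\big(\cos\vartheta-\cos(2\pi/P-\vartheta)\big)\mathbf 1_{\{t\not\equiv j\}}.$$
The cosine difference is positive, and $|t-j|/u\le\xi/\sqrt u$. This proves the claim in this case.

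If $\min\{t,j\}<u/2$, then $\xi/\sqrt u\ge1/2$, and the claim follows from (7) after enlarging $C_2$. ∎

**Lemma A.6 (Drift).** *Let $0<\theta\le1$ and $Z=\rho_nM^{q-1}$. In block 4, choose the feedback that makes $m_t=-\theta\mu(t)$. There are $v\asymp Z$ and $\ell\asymp M/Z$, with $\ell\le M/Z$ and with implied constants depending also on $\theta,\kappa$, such that the following hold for $\chi(y)=\frac\ell2(y-v)_+^2$.*

*(a) In this block, every output and every $x_t$ with $t\ge T/2$ is at least $2v$.*

*(b) The modified gradients $\tilde g_t=g_t-\chi'(y_t)$ admit function values with*
$$|Q^4_{tj}|\le C_3\theta\frac{E(u)}u\xi^2,\qquad|\tilde g_t-\tilde g_j|\le C\Gamma(u),$$
*where $C_3$ depends only on $\Lambda$ and $b$.*

*Proof.* The equations (5) apply with $\omega=0$ and the sign reversed. Thus $x_{t+1}=(1-\lambda(t))x_t+V(t)$ with $V\asymp\theta^{q-1}\sigma$. It follows that
$$0\le x_t,y_t\le C\theta^{q-1}t\,\sigma(t).$$
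Summing the steps in $[T/4,T/2)$ gives $x_t\gtrsim\kappa\theta^{q-1}Z$ for $t\ge T/2$. Every output puts weight at least $\kappa/4$ on these iterates. This proves (a) for a suitable $v\asymp Z$.

The feedback is $g_t=-\theta\big[(\mu(t)-\mu(t-1))/\alpha(t)+\mu(t-1)\big]$. Using $b\ge2$ and $t\alpha,t\lambda\le C$, we obtain for $0\le\tau<u$
$$|y_{\tau+1}-y_\tau|\le C\theta^{q-1}\sigma(u),\qquad|g_{\tau+1}-g_\tau|\le\frac{C\theta\mu(u)}{\alpha(u)u^2}.\tag{8}$$

We claim that $\tilde g$ satisfies the second bound with $C+1$ in place of $C$. For $\tau\le u$ we have $y_\tau\le CZu/n$. So there is $c'>0$ such that $\chi'(y_\tau)=0$ whenever $u\le c'n$. If $u>c'n$, then $\mu(u)/(\alpha(u)u^2)\gtrsim M/n$, while the increments of $\chi'(y_\tau)$ are at most $C\ell Z/n$. Taking $\ell$ to be a small enough multiple of $M/Z$ proves the claim.

Set $f_0=0$ and $f_{\tau+1}=f_\tau+\tilde g_\tau(y_{\tau+1}-y_\tau)$. Then
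$$Q^4_{tj}=\pm\sum_{\min\{t,j\}\le\tau<u}(\tilde g_\tau-\tilde g_j)(y_{\tau+1}-y_\tau).$$
By (8), $|Q^4_{tj}|\le C\theta^qE(u)(t-j)^2/u^2$. Summing the increments of $\tilde g$ gives the gradient bound. ∎

### A.3 Main results

**Proof of Proposition 3.2.** The hypotheses give $M\le Z\le n^a$.

*Step 1: the timer.* Choose $b_0\ge a+C_*+2$, and for finite $p$ also $b_0\ge a(p-1)$. Put $H=Mn^{-b_0}$, so that $H\le\varepsilon$. Then $r=Zn^{-b_0(q-1)}\le1$, where for $p=\infty$ we use $Z=1$. Also $H/r\le M/Z\le1$. Lemma A.2 therefore applies in block 0, with margin
$$Hr\varepsilon^2=MZ\,n^{-b_0q-2C_*-4}.\tag{9}$$

*Step 2: the constants.* We fix the remaining constants in the following order.

1. Put $b=b_0+2C_*+6$. This determines $c_1,C_1,C_3$.
2. Choose $\theta$ with $C_3\theta\le c_1/4$, and an odd $P$ with $c_1P^2/16\ge C_1+2$.
3. Take $t_0,\kappa_0,c_2,C_2$ from Lemma A.5. Put $\kappa=\min\{\kappa_0,1/(16\Lambda)\}$ and $A=(C_1+2)/c_2$.
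4. Choose $t_1\ge\max\{2t_0,A^2C_2^2/c_1\}$ large enough for the last assertion of Lemma A.4.

*Step 3: interpolation.* Combine the five blocks, using $\tilde g$ in block 4. We verify (3) with $\beta=1/10$, that is, $Q_{kj}\ge5|g_k-g_j|^2$. The timer is $\frac1{20}$-smooth, so half of $Q^0$ pays for its own gradient difference. There are three cases for the other blocks.

If both indices are at most $n_1$, blocks 1–4 contribute zero to both sides.

Suppose next that the indices are distinct and not both at most $n_1$, and that both local times are below $t_1$. Blocks 1–4 contribute at most $CE(t_1)\le CMZn^{-bq}$ to $|Q|$. They contribute at most $CM^2n^{2-2b}$ to the squared gradient difference. By the choice of $b$ and $M\le Z$, both quantities are $O(n^{-2})$ times (9). The other half of $Q^0$ covers them.

Finally, suppose that $u\ge t_1$. Then $AC_2\xi/\sqrt u\le c_1\xi^2/4+1$, and Lemmas A.4–A.6 give
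$$\sum_{\nu=1}^4Q^\nu_{tj}\ge\frac{E(u)}u\Big(\frac{c_1}2\xi^2-C_1-1+(C_1+2)\mathbf 1_{\{t\not\equiv j\}}\Big)\ge\frac{E(u)}u\Big(\frac{c_1}4\xi^2+1\Big).$$
For the second inequality, note that $t\equiv j$ forces $|t-j|\ge P$, and hence $c_1\xi^2/4\ge C_1+2$.

The squared gradient differences in these blocks sum to at most $C\Gamma(u)^2(\xi^2+1)$. Their ratio to the last display is at most
$$\frac{Cu\,\Gamma(u)^2}{E(u)}=\frac{C\big(\mu(u)u^{-1/q}\big)^{2-q}}{\alpha(u)\lambda(u)\rho(u)}\le\frac{Cn^2\big(MT^{-1/q}\big)^{2-q}}{\rho_n}\le C\,\frac MZ\,n^{1+2/p}.$$
This is at most $1/5$ when the constant $c$ in the proposition is small enough.

*Step 4: the objective.* Let $F_1$ be the resulting convex $\frac1{10}$-smooth interpolant. Put $F=F_1+\chi$, with $\chi$ acting on block 4. Since $\ell\le M/Z\le1/10$, the function $F$ is $\frac15$-smooth.

Its gradients at the prescribed queries are the prescribed feedback, so SODA follows the prescribed trajectory by induction. The point $(1,0,0,0,0)$ minimizes both $F_1$ and $\chi$. Hence $f=F\circ\iota^*$ lies in $\mathcal F_8(1,1)$, and $F-\min F\ge\chi$. By Lemma A.6(a), the error at all the stated points is at least $\ell v^2/2\gtrsim MZ$. ∎

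**Proof of Theorem 3.1, lower bound.** For $p=\infty$, apply Proposition 3.2 with $Z=1$ and $M=c/n$.

For finite $p$, let $a=C_*+5$ and $\epsilon=c'\min\{1,d^{2/p}n^{-1-2/p}\}$, where $c'\le1/2$ is a small constant. We distinguish three ranges of $\rho_n$.

*Small steps: $\rho_n(\epsilon/d)^{q-1}\le1/2$.* Let
$$f(x)=\varphi_\epsilon(\operatorname{tr}x/d),\qquad\varphi_\epsilon'(s)=\max\{s-1,-\epsilon\}.\tag{10}$$
This function lies in $\mathcal F_d(1,1)$ and is minimized at the identity $I$. By induction, every iterate equals $sI$ for some $s\in[0,1/2]$, and every gradient equals $-\epsilon I/d$. Every output therefore has error at least $\epsilon/4$.

*Very large steps: $\rho_n\ge n^a$.* Choose $H$ with $\rho_nH^{q-1}=1/2$, so that $H\le n^{-a}$. Let $y^k$ be the queries of Lemma A.1. Apply the function
$$\varphi(s)=-Hs+\tfrac12(s-y^{n-2})_+^2+\tfrac12(-s)_+^2$$
to the top-left entry. It is convex, $1$-smooth and minimized at $y^{n-2}+H\le1$.

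The feedback equals $-H$ through time $n-2$. At the next step,
$$\bar m^n\ge-H+\alpha_{n-1}(y^{n-1}-y^{n-2})\ge n^{-C_*-2}.$$
Hence $x^n\le1-cn^2$. The earlier iterates are at most $1$, and $w_n\ge1/(n+1)$, so every output is at most $-1$. Its error is at least $1/2$.

*Intermediate steps.* In the remaining case, choose $M$ with $\rho_nM^q=\epsilon$. Then $MZ=\epsilon$, and
$$Z=\rho_n^{1/q}\epsilon^{1/p}\in\big[\tfrac12d^{1/p},\,n^a\big],\qquad\frac{Mn^{1+2/p}}Z=\frac{\epsilon\,n^{1+2/p}}{Z^2}\le4c'.\tag{11}$$
For small $c'$, Proposition 3.2 gives error at least $c\epsilon$. ∎

**Proof of Theorem 3.1, upper bound.** For finite $p$ this is the argument of Pethick [2026]. Use (2), set $g^{-1}=0$, and put
$$\delta_k=(k+1)\|g^k-g^{k-1}\|_{S_1},\qquad\mathrm{Reg}=\sum_{k=0}^n(k+1)\langle g^k,z^k-x^\star\rangle.$$
Note that $\delta_0\le1$. With exact gradients, Lemmas A.2 and A.1 of that paper give, respectively,
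$$\frac{(n+1)(n+2)}2\big(f(x^n)-f^\star\big)\le\mathrm{Reg}-\frac1{24}\sum_{k=1}^n\delta_k^2,\qquad\mathrm{Reg}\le\frac d{p\eta}+C_p\eta^{q-1}\sum_{k=0}^n\delta_k^q,$$
the second for finite $p$.

For $p=2$, a small constant $\eta$ gives error $O(d/n^2)$. For $2<p<\infty$, maximize over each $\delta_k$ with $k\ge1$, and use $\eta^{q-1}\le\eta^{-1}+\eta^{2/(p-2)}$ for $k=0$. This yields
$$f(x^n)-f^\star\lesssim_p\frac d{\eta n^2}+\frac{\eta^{2/(p-2)}}n.\tag{12}$$
Taking $\eta=(d/n)^{(p-2)/p}$ gives $O(d^{2/p}n^{-1-2/p})$. For every finite $p$, letting $\eta\to0$ gives the cap $f(0)-f^\star\le1/2$.

For $p=\infty$, let $s^k=-\sum_{\tau\le k}(\tau+1)g^\tau$. The point $z^k$ maximizes $\langle s^{k-1}-(k+1)g^{k-1},\cdot\rangle$ over the unit spectral ball. Hence $\langle s^k,z^k\rangle\ge\|s^k\|_{S_1}-2\delta_k$, and
$$(k+1)\langle g^k,z^k\rangle\le\|s^{k-1}\|_{S_1}-\|s^k\|_{S_1}+2\delta_k.$$
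Summing gives $\mathrm{Reg}\le2\sum_k\delta_k$. Since $2\delta-\delta^2/24\le24$, the error is $O(1/n)$. ∎

**Proof of Corollary 3.3.** The upper bound is (12). Its first term is attained by (10), with $\epsilon$ a small multiple of $d/(\eta n^2)$.

For the second term, choose $M$ with $Mn^{1+2/p}=cZ$, which is possible because $q<2$. Since $\rho_n\asymp(\eta n^2)^{q-1}$, this gives
$$Z\asymp\eta^{1/(p-2)}n^{1/p}\lesssim n,\qquad MZ\asymp\eta^{2/(p-2)}/n.$$
Apply Proposition 3.2 with $a=2$. ∎

**Proof of Corollary 3.4.** We add objectives acting on disjoint diagonal blocks. SODA runs independently on these blocks, their errors are nonnegative and add, and the smoothness constant of the sum is at most the sum of the constants. After replacing $L$ by $L/3$, it suffices to construct $f\in\mathcal F_d(3,1)$.

Let $\epsilon=c'\min\{1,d^{2/p}n^{-1-2/p}\}$ and $d'=\lceil d/2\rceil$. Take $c$ and $n_0$ from Proposition 3.2 with $a=\Lambda+1$, enlarging $n_0$ so that $\rho_k\le\Lambda(k+1)^\Lambda\le k^a$ for $k\ge n_0$.

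For $k\le n_0$, use the scalar function $\varphi_H$ from (10). Choose the constant $H\le n_0^{-C_*}$ so that $\rho_{n_0}H^{q-1}\le1$. By Lemma A.1 the iterates stay below $1-H$, so the error is at least $H^2/2$.

A block (10) of size $d'$ gives error at least $\epsilon/4$ at every time $k$ with $\rho_k(\epsilon/d')^{q-1}\le1/2$.

The remaining times, if any, form an interval ending at $n$. Cover it by $O(\log n)$ windows $[(1-c)k_l,k_l]$ whose right endpoints lie in the interval and decrease geometrically. For each $l$, choose $M_l$ with $\rho_{k_l}M_l^q=\epsilon$. As in (11), $Z_l\in[\frac12(d')^{1/p},k_l^a]$. Proposition 3.2 supplies an $8\times8$ block with error at least $c\epsilon$ throughout that window and with smoothness constant
$$L_l=\frac{\epsilon\,k_l^{1+2/p}}{cZ_l^2}\le Cc'\Big(\frac{k_l}n\Big)^{1+2/p}.$$
These constants sum to at most $1$ for small $c'$. All blocks fit when $d\ge C\log n$. ∎
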